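\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Lp}[1]{\mathrm{L}^{#1}}
\newcommand{\Ck}[1]{\mathrm{C}^{#1}}
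\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\un}{u_{n,\tau}^*}

\title{Sharp Uniform Rates for Regression with the Graph Poly-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph poly-Laplacian regression denoises labels $y_i=g(x_i)+\xi_i$ by penalising a least squares fit with the $s$th power of the Laplacian of a random geometric graph.
For $s>1$ the resulting equation has no maximum principle, and the known error bounds are in $\Lp{2}$ and require graphs far denser than connectivity demands.
For data on the $d$-dimensional torus we bound the error at every data point, for every real $s>0$ and down to the connectivity scale.
For Gaussian noise we determine, up to constants, the worst case uniform error over a H\"older ball of order $\beta\neq 2s$.
It follows that the method attains the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$ in the uniform norm if and only if $4s>\max\{d,2\beta,(d-2)\beta\}$.
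\end{abstract}

\section{Introduction}

A smoothing spline fits noisy labels by least squares while penalising the $\Lp{2}$ norm of a derivative of order $s$~\cite{wahba}.
If the geometry of the data is known only through a similarity graph, a natural substitute for this penalty is the graph Dirichlet energy~\cite{zhu} or, at higher order, a power of the graph Laplacian $\Delta_n$~\cite{dunlop}.
Given feature vectors $\{x_i\}_{i=1}^n$ with empirical measure $\mu_n$, and labels $y_i=g(x_i)+\xi_i$, one estimates $g$ by the minimiser $\un$ of
\begin{equation}\label{eq:energy}
\frac1n\sum_{i=1}^n|u(x_i)-y_i|^2+\tau\langle\Delta_n^su,u\rangle_{\Lp{2}(\mu_n)}.
\end{equation}

Garc\'ia Trillos, Murray and Thorpe~\cite[Theorem 1.2]{GMT} compared $\un$ with the minimiser $u_\tau^*$ of the corresponding continuum problem.
For integer $s$, smooth $g$ and a graph with length scale $\eps$ they proved
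\begin{equation}\label{eq:old}
\|\un-u^*_\tau\|_{\Lp{2}(\mu_n)}\le C\Big(\sqrt{\frac{\log n}{n\eps^d}}+\frac{\eps^{2s}}{\tau}+\tau\eps\Big)
\end{equation}
with probability at least $1-Cn^{-\alpha}-Cne^{-cn\eps^{d+4s}}$.
This is informative when $n\eps^{d+4s}\gtrsim\log n$, and it leads to the rate $(\log n/n)^{s/(4s+d)}$ for the recovery of $g$.
Weihs, Bertozzi and Thorpe~\cite{WBT} extended the estimate to multiscale penalties, in the same norm and under the analogous restriction on $\eps$.

Optimal rates are known for several related problems, again in $\Lp{2}$.
Green, Balakrishnan and Tibshirani showed that the case $s=1$ is minimax optimal over $\mathrm{H}^1$ when $d\le3$~\cite{GBT1} (see~\cite{SWT} for grids), and that projection onto graph eigenvectors is optimal over Sobolev spaces of higher order~\cite{GBT2}.
Rosa and Rousseau~\cite{RR} obtained nearly optimal contraction rates over H\"older classes for priors built from those eigenvectors.

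Less is known in the uniform norm.
For $s=1$, bounded noise and $g\in\Ck{2}$, Garc\'ia Trillos and Murray~\cite{GM} obtained the rate $(\log n/n)^{1/(d+2)}$ from the maximum principle, which is unavailable when $s>1$.
There are also uniform estimates for eigenvectors~\cite{CGL,AV} and heat semigroups~\cite{CW}; those of~\cite{AV} hold down to the percolation threshold for Poisson clouds of constant intensity.
We know of no earlier result giving optimal uniform rates for~\eqref{eq:energy} with $s>1$.

In this paper we replace~\eqref{eq:old} by an estimate that holds at every data point, has a smaller right hand side, allows all real $s>0$ and requires only $n\eps^d\gtrsim\log n$.
We then prove matching upper and lower bounds on the uniform error over H\"older balls.

The main difficulty is that $\Delta_ng$ need not be bounded on a sparse graph, so pointwise consistency of $\Delta_n^s$ cannot be used.
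We work with resolvents instead, and show that the \emph{mean} of the graph resolvent preserves smoothness of every order.
To do so we replace $\mu_n-\mu$, where $\mu$ is the law of the data, by a complex random measure with the same moments and small total variation.
Smooth dependence of averaged quantities on the density of a point process was proved by other methods in~\cite{DG,GGMN}.
The remaining tools are adapted from known ones: Nash's heat kernel argument~\cite{nash} (see~\cite{GB,RR,GLV} for related estimates on random geometric graphs), weighted resolvent bounds~\cite{CT}, the passage from kernel bounds to holomorphic functional calculus~\cite{ouhabaz,haase}, and the sensitivity and absorption arguments of stochastic homogenisation~\cite{GO}.

\subsection{Discrete Operators}

We use the setting of~\cite{GMT}, except that the regularity of $g$ is specified in each theorem.
\begin{enumerate}[label=(A\arabic*)]
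\item {\bf Domain:} $\Omega=\bbR^d/\mathbb{Z}^d$ with $d\ge1$.
\item {\bf Feature vectors:} $x_1,\dots,x_n$ are iid with law $\mu$, and $n\geq 2$.
\item {\bf Density:} $\mu$ has a strictly positive density $\rho\in\Ck{\infty}(\Omega)$.
\item {\bf Graph:} the weights are $W_{i,j}=\eta_\eps(|x_i-x_j|)$ with $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$. The profile $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, exceeds $\frac12$ on $[0,\frac12]$ and vanishes on $[1,\infty)$.
\item {\bf Labels:} $y_i=g(x_i)+\xi_i$, where the $\xi_i$ are iid, centred, sub-Gaussian and independent of the feature vectors.
\end{enumerate}
The graph Laplacian acts on functions on $\Omega_n=\{x_i\}_{i=1}^n$ by
\[ \Delta_nu(x_i)=\frac{2}{n\eps^2}\sum_{j=1}^nW_{i,j}\big(u(x_i)-u(x_j)\big). \]
Functions of $\Delta_n$ are defined spectrally, and functions on $\Omega$ are restricted to $\Omega_n$ without comment.
We write $\|\cdot\|_{n,p}$ for the norm of $\Lp{p}(\mu_n)$ and $\|\cdot\|_\infty$ for the supremum over $\Omega$. Put
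\[ h=\tau^{\frac1{2s}},\qquad \delta=\sqrt{\frac{\log n}{n\eps^d}},\qquad \psi_b(z)=\frac{z^b}{1+z^s}\quad(0\le b\le s). \]
With $\bxi=(\xi_i)_{i=1}^n$ and $S=\psi_0(h^2\Delta_n)=\Id-\psi_s(h^2\Delta_n)$, the minimiser of~\eqref{eq:energy} is $\un=S(g+\bxi)$.

\subsection{Continuum Operators}

Let $\sigma_\eta=\int_{\bbR^d}\eta(|z|)z_1^2\dd z$ and $\Delta_\rho u=-\sigma_\eta\rho^{-1}\mathrm{div}(\rho^2\nabla u)$.
The continuum energy $\|u-g\|^2_{\Lp{2}(\mu)}+\tau\langle\Delta_\rho^su,u\rangle_{\Lp{2}(\mu)}$ is minimised by $u_\tau^*=\psi_0(h^2\Delta_\rho)g$.

\subsection{Main Results}

The parameters will satisfy
\begin{gather}
C_0\Big(\frac{\log n}{n}\Big)^{1/d}\le\eps\le\eps_0,\label{eq:eps}\\
\eps\le h\le1.\label{eq:h}
\end{gather}
For $a>0$ and $t\in[\eps,1]$ we define an effective dimension and a length by
\[ \cN_a(t)=\int_\eps^{2t}\Big(\frac rt\Big)^{4a}\frac{\mathrm{d}r}{r^{d+1}}\asymp
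\begin{cases}t^{-d}&4a>d,\\ t^{-d}\log(2t/\eps)&4a=d,\\ t^{-4a}\eps^{4a-d}&4a<d,\end{cases}
\qquad \omega(t)^2=\eps^d\int_\eps^{2t}r^{1-d}\dd r. \]
Note that $\omega(t)^2=t^2\eps^d\cN_{1/2}(t)$ and $c\eps\le\omega(t)\le Ct$.
We write $\omega=\omega(1)$. It is of order $\eps$ if $d\ge3$, of order $\eps\sqrt{\log(1/\eps)}$ if $d=2$, and of order $\sqrt\eps$ if $d=1$.

\subsubsection{$\Lp{\infty}$ Variance Estimates}

\begin{theorem}[Variance Estimates]\label{thm:var}
Assume (A1)--(A5). Let $g\in\Ck{\infty}(\Omega)$, let $0<b<s$ be real and let $\alpha>1$.
There are $\eps_0,C_0,C>0$ such that, under~\eqref{eq:eps} and~\eqref{eq:h}, with probability at least $1-Cn^{-\alpha}$ we have for every $i$
\begin{equation}\label{eq:var}
|\un(x_i)-u_\tau^*(x_i)|\le C\Big(\sqrt{\frac{\cN_s(h)\log n}{n}}+\frac{\eps^{2s}}{\tau}|\xi_i|+\omega\delta+\tau(\eps^2+\delta^2)\Big)
\end{equation}
and
\begin{multline}\label{eq:varder}
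|\Delta_n^b\un(x_i)-\Delta_\rho^bu_\tau^*(x_i)|\\ \le \frac{C}{h^{2b}}\Big(\sqrt{\frac{\cN_{s-b}(h)\log n}{n}}+\Big(\frac\eps h\Big)^{2(s-b)}|\xi_i|+\omega\delta\Big)+C(\eps^2+\delta^2).
\end{multline}
\end{theorem}

\begin{remark}
We have $\cN_a\le C\eps^{-d}$, and $\|\bxi\|_{n,2}\le C$ with high probability.
Hence~\eqref{eq:var} implies~\eqref{eq:old}, without the term $ne^{-cn\eps^{d+4s}}$ in the probability.
(For $h<\eps$ the bound~\eqref{eq:old} is trivial, as its right hand side exceeds a constant.)
In the same way~\eqref{eq:varder} with $b=s/2$ gives the derivative estimate of~\cite[Remark 1.4]{GMT} for every $s$, including the odd integers, which were left open there.
\end{remark}

\begin{remark}
For fixed $\tau$, $s>1$ and $d\ge3$, the choice $\eps=(\log n/n)^{1/(d+2)}$ gives $\|\un-u_\tau^*\|_{n,\infty}\le C(\log n/n)^{2/(d+2)}$.
The best consequence of~\eqref{eq:old} is $(\log n/n)^{1/(d+4s)}$, in $\Lp{2}(\mu_n)$.
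\end{remark}

\subsubsection{$\Lp{\infty}$ Bias Estimates}

For $\beta>0$ let $\mathcal{C}^\beta$ be the space of functions whose derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$, with its usual norm.
We measure the bias directly on the graph: conditionally on $\Omega_n$ it equals $Sg-g=-\psi_s(h^2\Delta_n)g$.

\begin{theorem}[Bias Estimates]\label{thm:bias}
Assume (A1)--(A4). Let $0<b\le s$, $0<\beta\ne2b$ and $\alpha>1$.
There are $\eps_0,C_0,C>0$ such that, under~\eqref{eq:eps} and~\eqref{eq:h}, each $g\in\mathcal{C}^\beta$ satisfies
\[ \|\psi_b(h^2\Delta_n)g\|_{n,\infty}\le C\|g\|_{\mathcal{C}^\beta}\big(h^{\min\{\beta,2b\}}+\omega\delta\big) \]
with probability at least $1-Cn^{-\alpha}$.
\end{theorem}

\subsubsection{$\Lp{\infty}$ Error Estimates}

Define the worst case uniform risk
\[ \cR(\eps,\tau)=\sup_{\|g\|_{\mathcal{C}^\beta}\le1}\bbE\|\un-g\|_{n,\infty}. \]

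\begin{theorem}[Error Estimates]\label{thm:err}
Assume (A1)--(A5), and let $s>0$ and $0<\beta\ne2s$. There are $\eps_0,C_0>0$ with the following property.
For each $\gamma>0$ there is $C$ such that, if $n$ is large, \eqref{eq:eps} holds and $\eps\le h\le n^{-\gamma}$, then
\begin{equation}\label{eq:err}
\cR(\eps,\tau)\le C\Big(\sqrt{\frac{\cN_s(h)\log n}{n}}+\frac{\eps^{2s}}{\tau}\sqrt{\log n}+\sqrt{\frac{\log n}{n\eps^{d-2}}}+h^{\min\{\beta,2s\}}\Big).
\end{equation}
If the $\xi_i$ are standard Gaussian, the reverse inequality also holds, with a constant $c>0$ in place of $C$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:err} let the noise be standard Gaussian.
One can choose $\eps=\eps_n$ satisfying~\eqref{eq:eps} and $\tau=\tau_n>0$ such that $\cR(\eps,\tau)=O\big((\log n/n)^{\beta/(2\beta+d)}\big)$ if and only if
\[ 4s>\max\{d,\ 2\beta,\ (d-2)\beta\}. \]
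\end{corollary}

\begin{remark}
This is the minimax rate over $\mathcal{C}^\beta$ in the uniform norm~\cite{stone}.
The usual lower bound tests between bumps of width $(\log n/n)^{1/(2\beta+d)}$. Each bump contains many feature vectors, so the bound applies to the loss $\|\cdot\|_{n,\infty}$ too.
Thus, in every dimension and for every $\beta$, a penalty of sufficiently high order is optimal, including the logarithm.
\end{remark}

\begin{remark}
Let $g$ be smooth.
If $d\le3$ and $4s>d$, then $h=(\log n/n)^{1/(4s+d)}$ and $\eps=h^2(\log n)^{-1/(4s)}$ give the uniform rate $(\log n/n)^{2s/(4s+d)}$. This is the square of the $\Lp{2}$ rate in~\cite{GMT}.
If $d\ge4$ and $s\ge1$, then $\eps=C_0(\log n/n)^{1/(2s+d-2)}$ and $\tau=\eps^s$ give $n^{-s/(2s+d-2)}$ up to logarithms.
\end{remark}

\begin{remark}
We do not treat $\beta=2s$, and we do not claim that the last term of~\eqref{eq:var} is sharp.
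The proof uses the translations of the torus, so it does not cover curved manifolds or boundaries.
\end{remark}

\subsection{Outline}

Theorems~\ref{thm:var}, \ref{thm:bias} and~\ref{thm:err} are proved in Sections~\ref{sec:var}, \ref{sec:bias} and~\ref{sec:err} respectively.
The last step for the variance, Section~\ref{sec:noiselessproof}, uses Theorem~\ref{thm:bias}, whose proof does not depend on that step.

\section{$\Lp{\infty}$ Variance Estimates}\label{sec:var}

After collecting some operator bounds we treat the noise and the noiseless problem separately.

Constants $c,C$ never depend on $n$, $\eps$, $\tau$ or the auxiliary scale $t\in[\eps,1]$.
An estimate holds \emph{with high probability} if, for every $A>0$, its constants and those in~\eqref{eq:eps} can be chosen so that it fails with probability at most $Cn^{-A}$.
By increasing $C_0$ we may assume that $\delta$ is smaller than any given constant.
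We often use $\eps^{-1}\le\eps^{-d}\le n$ and $\delta\ge n^{-1/2}$, and we write $\eta_\eps(x-y)$ for $\eta_\eps(|x-y|)$.

\subsection{Operator Bounds}

Let $\cB$ be the space of bounded Borel functions on $\Omega$. For a finite complex measure $\nu$ define
\begin{align*}
L_\nu v(x)&=\frac2{\eps^2}\int\eta_\eps(x-y)(v(x)-v(y))\dd\nu(y),\qquad x\in\Omega,\\
\cD_\nu(v,w)&=\frac1{\eps^2}\iint\eta_\eps(x-y)(v(x)-v(y))(w(x)-w(y))\dd\nu(x)\dd\nu(y)=\int wL_\nu v\dd\nu.
\end{align*}
Then $L_{\mu_n}v=\Delta_nv$ on $\Omega_n$.
For positive $\nu$ we put $\cD_\nu(v)=\cD_\nu(v,\bar v)$, and write $\cD_\nu(v;U)$ when both integrals are restricted to $U$.
For such $\nu$ the resolvent $R_\nu=R_{\nu,t}=(\Id+t^2L_\nu)^{-1}$ and the semigroup $e^{-\theta L_\nu}$ are Markov operators on $\cB$.

Divide $\Omega$ into equal cubes of side $1/\lceil4\sqrt d/\eps\rceil$, called \emph{cells}, and put $\|\nu\|_\square=\eps^{-d}\max_\square|\nu|(\square)$, where the maximum is over cells.
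We call a positive measure $\nu$ \emph{regular} if $\frac14\mu(\square)\le\nu(\square)\le2\mu(\square)$ for every cell. In that case
\[ L_\nu v(x)=\kappa(x)\big(v(x)-\langle p_x,v\rangle\big),\qquad \kappa(x)\asymp\eps^{-2},\qquad p_x=\frac{\eta_\eps(x-\cdot)}{\int\eta_\eps(x-y)\dd\nu(y)}\le C\eps^{-d}. \]
Here and below $\langle v,w\rangle=\int vw\dd\nu$, and $\|\cdot\|_2$ is the norm of $\Lp{2}(\nu)$.

Fix a grid of at most $Cn^{d+1}$ points such that each $x\in\Omega$ is within $\eps/n$ of a grid point $\hat x$.
Let $\cG$ be the event that $\frac12\mu(\square)\le\mu_n(\square)\le2\mu(\square)$ for all cells and
\begin{equation}\label{eq:net}
\int|\eta_\eps(x-y)-\eta_\eps(\hat x-y)|\dd\mu_n(y)\le\delta\qquad\text{for all }x\in\Omega.
\end{equation}
By Bernstein's inequality and a union bound, $\cG$ has high probability.
Indeed, the condition on a given cell fails with probability at most $2e^{-cn\eps^d}$.
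The integrand in~\eqref{eq:net} is at most $\eta_\eps((|\hat x-y|-\eps/n)_+)-\eta_\eps(|\hat x-y|+\eps/n)$, which is bounded by $C\eps^{-d}$ and has mean at most $C/n$. So each grid point contributes at most $e^{-cn\eps^d\delta}=n^{-c/\delta}$.
On $\cG$ the measure $\mu_n$ is regular, and it remains so after one atom is removed.

Let $\nu$ be regular. Points in equal or adjacent cells are within distance $\eps/2$.
By Jensen's inequality, the $\nu$-averages of $v$ over adjacent cells therefore satisfy
\[ \int_\square|v-v_\square|^2\dd\nu+\eps^d|v_\square-v_{\square'}|^2\le C\eps^2\cD_\nu(v;\square\cup\square'). \]
The Poincar\'e inequality for a box in $\mathbb{Z}^d$ now gives
\begin{equation}\label{eq:poincare}
\int_U|v-v_U|^2\dd\nu\le Cr^2\cD_\nu(v;U)
\end{equation}
for every box $U$ made of cells with sides at most $r$.
We write $U_x$ for the smallest box of cells containing $B(x,2\eps)$.
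Partitioning $\Omega$ into boxes with sides comparable to $r\in[\eps,1]$, we obtain the Nash inequality
\begin{equation}\label{eq:nash}
\|v\|_2^2\le Cr^2\cD_\nu(v)+Cr^{-d}\|v\|_{\Lp{1}(\nu)}^2.
\end{equation}

\begin{lemma}\label{lem:heat}
Let $\nu$ be regular, $x\in\Omega$ and $k_\theta=e^{-\theta L_\nu}p_x$. For $\theta\in[0,1]$ and $r=(\eps^2+\theta)^{1/2}$,
\begin{equation}\label{eq:heat}
\int(1+|x-y|/r)^{2d}\,k_\theta(y)^2\dd\nu(y)\le Cr^{-d}.
\end{equation}
Moreover, for $a>0$ and $t\in[\eps,1]$,
\begin{equation}\label{eq:spec}
\langle p_x,(\Id+t^2L_\nu)^{-2a}p_x\rangle\le C\cN_a(t).
\end{equation}
\end{lemma}

\begin{proof}
Each $k_\theta$ is a probability density. The function $m_0(\theta)=\|k_\theta\|_2^2$ satisfies $m_0(0)\le C\eps^{-d}$ and $m_0'=-2\cD_\nu(k_\theta)\le0$.
Applying~\eqref{eq:nash} at scale $\sqrt{c\theta}$, with $c$ small, gives $m_0'\le-dm_0/\theta+C\theta^{-1-d/2}$ for $\eps^2/c\le\theta\le1$.
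Integrating $(\theta^dm_0)'$ we find $m_0\le Cr^{-d}$.

Now let $\varphi(y)=(\eps+|x-y|)^d$ and $m_1(\theta)=\|\varphi k_\theta\|_2^2$. Then
\begin{align*}
m_1'&=-2\cD_\nu(\varphi k_\theta)+\frac2{\eps^2}\iint\eta_\eps(y-y')k_\theta(y)k_\theta(y')(\varphi(y)-\varphi(y'))^2\dd\nu\dd\nu\\
&\le C\int\varphi^{2-2/d}k_\theta^2\dd\nu\le Cm_1^{1-1/d}m_0^{1/d}.
\end{align*}
So $(m_1^{1/d})'\le C(\eps^2+\theta)^{-1/2}$. Since $m_1(0)\le C\eps^d$, we get $m_1\le Cr^d$, which proves~\eqref{eq:heat}.

The spectral measure of $p_x$ has total mass at most $C\eps^{-d}$, and for $r\le1$ it gives $[0,r^{-2}]$ mass at most $e^2m_0(r^2)\le Cr^{-d}$.
Splitting the spectrum dyadically bounds the left side of~\eqref{eq:spec} by $C\sum2^{-4aj}(2^j/t)^d$, where the sum is over $j\ge0$ with $2^{-j}t\ge\eps$. This is comparable to $\cN_a(t)$.
\end{proof}

We will twice use the weight
\begin{equation}\label{eq:weight}
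\phi(y)=(1+c_0|y-x_0|/\bar r)^{-d},\qquad \bar r\ge\eps,\quad 0<c_0\le1.
\end{equation}
For $|y-y'|\le C\eps$ it satisfies $\phi(y)\asymp\phi(y')$ and $|\phi(y)^2-\phi(y')^2|\le Cc_0(\eps/\bar r)\phi(y)^2$, with constants independent of $c_0$.
Also $\int\phi^2\dd|\nu|\le C(c_0)\|\nu\|_\square\min\{\bar r,1\}^d$.

Let $\theta_0=\pi/(4\max\{1,s\})$ and let $\Gamma$ be the contour $|\arg\zeta|=\theta_0$.
Call $m$ a \emph{multiplier} if it is bounded and holomorphic on $|\arg z|<2\theta_0$ and approaches limits at $0$ and $\infty$ at a power rate.
Each $\psi_b$ is a multiplier. The next lemma takes the place of the maximum principle.

\begin{lemma}\label{lem:mult}
On $\cG$ we have $\|(\Delta_n-\zeta)^{-1}f\|_{n,\infty}\le C|\zeta|^{-1}\|f\|_{n,\infty}$ for all $f$ and all $\zeta\in\Gamma$.
Moreover, for each multiplier $m$ we have $\sup_{t>0}\|m(t^2\Delta_n)f\|_{n,\infty}\le C_m\|f\|_{n,\infty}$.
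\end{lemma}

\begin{proof}
Take $\nu=\mu_n$, $\|f\|_{n,\infty}=1$, $w=(\Delta_n-\zeta)^{-1}f$ and $x\in\Omega_n$.
We have $(\kappa(x)-\zeta)w(x)=f(x)+\kappa(x)\langle p_x,w\rangle$ and $|\kappa(x)-\zeta|\ge c(\kappa(x)+|\zeta|)$.
With $\theta=\min\{1,|\zeta|^{-1}\}$ we also have
\[ w=\int_0^\theta e^{\theta'\zeta}e^{-\theta'\Delta_n}f\dd\theta'+e^{\theta\zeta}e^{-\theta\Delta_n}w. \]
Together these give $|w(x)|\le C|\zeta|^{-1}+C|\langle k_\theta,w\rangle|$.

Take $x_0=x$ and $\bar r^2=\eps^2+|\zeta|^{-1}$ in~\eqref{eq:weight}, and set
\[ I=\eps^{-2}\iint\eta_\eps(y-y')\phi(y)^2|w(y)-w(y')|^2\dd\nu\dd\nu. \]
Testing the equation for $w$ with $\phi^2\bar w$ gives
\[ c\big(I+|\zeta|\|\phi w\|_2^2\big)\le\big|I-\zeta\|\phi w\|_2^2\big|\le\|\phi\|_2\|\phi w\|_2+Cc_0|\zeta|^{1/2}I^{1/2}\|\phi w\|_2. \]
For small $c_0$ the last term is absorbed, so $\|\phi w\|_2\le C|\zeta|^{-1}\min\{\bar r,1\}^{d/2}$.
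The radius $r=(\eps^2+\theta)^{1/2}$ lies between $\min\{\bar r,1\}$ and $\bar r$.
Thus~\eqref{eq:heat} gives $|\langle k_\theta,w\rangle|\le\|k_\theta/\phi\|_2\|\phi w\|_2\le C|\zeta|^{-1}$, which proves the first claim.

For the second, subtract from $m$ a linear combination of $1$ and $(1+z)^{-1}$, both of which give contractions.
We may then assume $|m(z)|\le C\min\{|z|^c,|z|^{-c}\}$.
Now apply the first claim in $m(t^2\Delta_n)=\frac1{2\pi\mathrm{i}}\int_\Gamma m(t^2\zeta)(\zeta-\Delta_n)^{-1}\dd\zeta$.
\end{proof}

\subsection{Removing the Noise}

\begin{proposition}\label{prop:noise}
Let $0\le b<s$. With high probability, for every $i$,
\[ |\psi_b(h^2\Delta_n)\bxi(x_i)|\le C\sqrt{\frac{\cN_{s-b}(h)\log n}{n}}+C\Big(\frac\eps h\Big)^{2(s-b)}|\xi_i|. \]
\end{proposition}

As in~\cite{GM,GMT} we compare $\Delta_n$ with its diagonal part. Here the difference is computed exactly.

\begin{proof}
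Condition on feature vectors in $\cG$. Let $F(\lambda)=\psi_b(h^2\lambda)$, $\kappa_i=\kappa(x_i)$ and
\[ F_i(\lambda)=\kappa_i\frac{F(\lambda)-F(\kappa_i)}{\kappa_i-\lambda}, \]
extended by continuity at $\kappa_i$.
If $\Delta_nv=\lambda v$ then $(\kappa_i-\lambda)v(x_i)=\kappa_i\langle p_{x_i},v\rangle$. Expanding $\bxi$ in eigenvectors therefore gives
\[ F(\Delta_n)\bxi(x_i)=F(\kappa_i)\xi_i+\langle F_i(\Delta_n)p_{x_i},\bxi\rangle. \]
We have $F(\kappa_i)\le C(\eps/h)^{2(s-b)}$.
On the spectrum, which lies in $[0,C\eps^{-2}]$, we have $|F_i(\lambda)|\le C(1+h^2\lambda)^{b-s}$.
This is immediate for $\lambda\le\kappa_i/2$. Otherwise it follows from the mean value theorem and $|F'(\lambda)|\le sF(\lambda)/\lambda$.
By~\eqref{eq:spec}, $\|F_i(\Delta_n)p_{x_i}\|_{n,2}^2\le C\cN_{s-b}(h)$.
The last term in the display is thus sub-Gaussian with variance proxy $C\cN_{s-b}(h)/n$, and a union bound over $i$ finishes the proof.
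\end{proof}

\subsection{Discrete-to-Continuum in the Noiseless Case}

\begin{proposition}\label{prop:noiseless}
Let $g\in\Ck{\infty}(\Omega)$ and $0<b\le s$. With high probability,
\[ \|\psi_b(h^2\Delta_n)g-\psi_b(h^2\Delta_\rho)g\|_{n,\infty}\le C\omega\delta+Ch^{2b}(\eps^2+\delta^2). \]
\end{proposition}

Theorem~\ref{thm:var} follows from Propositions~\ref{prop:noise} and~\ref{prop:noiseless}, because $\psi_0=1-\psi_s$ and $\lambda^b\psi_0(h^2\lambda)=h^{-2b}\psi_b(h^2\lambda)$.
Both Proposition~\ref{prop:noiseless} and Theorem~\ref{thm:bias} rest on the following description of the graph resolvent.

\begin{theorem}\label{thm:res}
For each $t\in[\eps,1]$ there is a deterministic linear operator $\bar R_t$ on $\Ck{\infty}(\Omega)$, depending on $n$ and $\eps$, such that for every real $f\in\Ck{\infty}(\Omega)$ and every integer $m\ge0$
\begin{gather}
\|f-R_{\mu,t}f\|_{\Ck{m}}+\|f-\bar R_tf\|_{\Ck{m}}+\delta^{-2}\|\bar R_tf-R_{\mu,t}f\|_{\Ck{m}}\le C_m\sum_{j=1}^{d+1}t^j\|f\|_{\Ck{m+j}},\label{eq:smooth}\\
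\|\bbE R_{\mu_n,t}f-\bar R_tf\|_\infty\le Cn^{-2}\|f\|_\infty.\label{eq:mean}
\end{gather}
Moreover, for each such $f$, with high probability,
\begin{equation}\label{eq:fluct}
\|R_{\mu_n,t}f-\bar R_tf\|_\infty\le C\omega(t)\delta\,[f]_t,\qquad [f]_t:=\sum_{j=0}^{d+1}t^j\|f\|_{\Ck{1+j}}.
\end{equation}
No constant depends on $f$.
\end{theorem}

We prove~\eqref{eq:smooth} and~\eqref{eq:mean} in Section~\ref{sec:mean}, and~\eqref{eq:fluct} in Section~\ref{sec:fluct}.

\subsubsection{The Mean of the Resolvent}\label{sec:mean}

The first step is to allow complex perturbations of $\mu$ with small total variation. Viewing $v$ as a periodic function on $\bbR^d$, put
\[ \|v\|_{(t)}^2=\sup_xt^{-d}\int_{B(x,t)}|v(y)|^2\dd y. \]

\begin{lemma}\label{lem:complex}
There is $c_0>0$ such that, for every complex measure $\nu$ with $\|\nu-\mu\|_\square\le c_0$, the operator $\Id+t^2L_\nu$ is invertible on $\cB$. Its inverse satisfies
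\[ \|R_\nu f\|_\infty\le C\sqrt n\|f\|_\infty,\qquad\|f-R_\nu f\|_{(t)}\le Ct\,\Lip(f). \]
\end{lemma}

\begin{proof}
Write $\nu=\mu+\sigma$ and $\pi=\mu+|\sigma|/c_0$, so that $|\nu|\le\pi$, $|\sigma|\le c_0\pi$ and $\|\pi\|_\square\le C$.
Until $c_0$ is fixed, constants do not depend on it.
Suppose that $w\in\cB$ solves
\begin{equation}\label{eq:w}
w+t^2L_\nu w=F+t^2L_\nu f.
\end{equation}
Take $\bar r=t$ and any $x_0$ in~\eqref{eq:weight}. Put $D=(\|F\|_\infty+t\,\Lip(f))\|\phi\|_{\Lp{2}(\pi)}$ and
\[ N_\pi(w)^2=\int\phi^2|w|^2\dd\pi+\frac{t^2}{\eps^2}\iint\eta_\eps(x-y)\phi(x)^2|w(x)-w(y)|^2\dd\pi\dd\pi. \]
Define $N_\mu$ in the same way.

Let $\kappa$ and $p_x$ be those of $\mu$, and let $\tilde w(x)=\int p_xw\dd\mu$.
We have $|\tilde w(x)|^2\le C\eps^{-d}\int_{U_x}|w|^2\dd\mu$. By~\eqref{eq:poincare}, also $|\tilde w(x)-\tilde w(y)|^2\le C\eps^{2-d}\cD_\mu(w;U_x)$ for $|x-y|\le\eps$.
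Summing over cells gives $N_\pi(\tilde w)\le CN_\mu(w)$.
Next, \eqref{eq:w} can be written as $(1+t^2\kappa)(w-\tilde w)=F+t^2L_\nu f-\tilde w-t^2L_\sigma w$. Hence
\[ \frac t\eps|w-\tilde w|(x)\le C\big(\|F\|_\infty+t\,\Lip(f)+|\tilde w(x)|\big)+Cc_0\frac t\eps\int\eta_\eps(x-y)|w(x)-w(y)|\dd\pi(y). \]
Since $N_\pi(v)\le C(t/\eps)\|\phi v\|_{\Lp{2}(\pi)}$ for every $v$, we conclude that
\[ N_\pi(w)\le CN_\mu(w)+CD+Cc_0N_\pi(w). \]
Now integrate~\eqref{eq:w} against $\phi^2\bar w\dd\nu$ and write the terms containing $L_\nu$ by means of $\cD_\nu$.
Using $|\nu\otimes\nu-\mu\otimes\mu|\le3c_0\,\pi\otimes\pi$ and the bound on the increments of $\phi^2$, we obtain
\[ N_\mu(w)^2\le Cc_0N_\pi(w)^2+CDN_\pi(w). \]
Fix $c_0$ small. The last two displays give $N_\pi(w)\le CD\le Ct^{d/2}(\|F\|_\infty+t\,\Lip(f))$.

Take $f=0$ and evaluate~\eqref{eq:w} at $x_0$.
The coefficient $1+2t^2\eps^{-2}\int\eta_\eps(x_0-y)\dd\nu(y)$ has real part at least $ct^2\eps^{-2}$, so
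\[ |w(x_0)|\le C\|F\|_\infty+C\eps^{-d/2}N_\pi(w)\le C\sqrt n\|F\|_\infty. \]
This a priori bound holds along the whole segment from $\mu$ to $\nu$. The method of continuity gives invertibility and the first estimate.
For the second, take $F=0$, in which case $w=f-R_\nu f$.
\end{proof}

The lemma does not apply to $\mu_n$, which is singular with respect to $\mu$. The next lemma removes this obstacle when we take expectations.
A \emph{form of degree $N$} is a map $P(\sigma)=\int H\dd\sigma^{\otimes N}$ with $H$ bounded and Borel on $\Omega^N$.
We identify densities with measures and write $\dirac_x$ for a Dirac mass. Let
\[ \cU=\Big\{\varrho\in\Ck{0}(\Omega;\mathbb{C}):\ \int\varrho=1,\ \|\varrho-\rho\|_\infty<c_0/2\Big\}, \]
and let $\bbE_\varrho$ denote integration of $(x_1,\dots,x_n)$ against $\varrho^{\otimes n}$.

\begin{lemma}\label{lem:moments}
For each $\varrho\in\cU$ there is a random complex measure $\hat\sigma$, defined on an ordinary probability space, such that $\bbE_\varrho P(\mu_n-\varrho)=\bbE P(\hat\sigma)$ for every form $P$, and
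\[ \bbE\|\hat\sigma\|_\square^N\le(C\delta)^N\qquad\text{for }1\le N\le5\log n. \]
\end{lemma}

\begin{proof}
Let $p=4(\|\rho\|_\infty+1)\delta^2\le1$, and let $z$ be uniform on $\Omega$.
Given $z$, set $Z=0$ with probability $1-p$. Otherwise set $Z=\delta^{-1}e^{\mathrm{i}\theta}$, where $\theta\in[0,2\pi)$ has density
\[ \frac1{2\pi}\Big(1+\frac2p\,\mathrm{Re}\Big[\varrho(z)\sum_{j\ge2}\delta^je^{-\mathrm{i}j\theta}\Big]\Big). \]
This density is non-negative because $\delta\le\frac12$.
Reading off Fourier coefficients, we have $\bbE[Z\mid z]=0$ and $\bbE[Z^j\mid z]=\varrho(z)$ for all $j\ge2$. Therefore
\[ \bbE\big[Z^j(\dirac_z-\varrho)^{\otimes j}\big]=\int(\dirac_x-\varrho)^{\otimes j}\varrho(x)\dd x\qquad\text{for all }j\ge0, \]
where both sides vanish for $j=1$.
Take independent copies $(z_i,Z_i)$ and put $\hat\sigma=\frac1n\sum_{i=1}^nZ_i(\dirac_{z_i}-\varrho)$.
Expand the tensor powers of $\hat\sigma$ and of $\mu_n-\varrho=\frac1n\sum_i(\dirac_{x_i}-\varrho)$, and integrate over each index $i$ separately. The display shows that the two expansions agree term by term.

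Let $K$ be the largest number of points $z_i$ with $Z_i\ne0$ in a single cell. Then $\|\hat\sigma\|_\square\le CK/(n\eps^d\delta)=C\delta K/\log n$.
The count in each cell is binomial with mean at most $np\eps^d\le C\log n$, and there are at most $Cn$ cells.
Hence $\bbE e^K\le n^C$, which implies $\bbE K^N\le(C\log n)^N$ for $N\le5\log n$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:smooth} and~\eqref{eq:mean}]
For $\varrho\in\cU$ and any complex measure $\sigma$, let
\[ T_N(\varrho,\sigma)=(-t^2R_\varrho L_\sigma)^NR_\varrho \]
be the $N$th Taylor coefficient of $z\mapsto R_{\varrho+z\sigma}$.
Lemma~\ref{lem:complex} and Cauchy's estimate on the circle $|z|\|\sigma\|_\square=c_0/2$ give, for $N\ge1$,
\begin{equation}\label{eq:cauchy}
\|T_Nf\|_\infty\le\sqrt n(C\|\sigma\|_\square)^N\|f\|_\infty,\qquad\|T_Nf\|_{(t)}\le t(C\|\sigma\|_\square)^N\Lip(f).
\end{equation}
By Fredholm theory, $R_\varrho$ is a multiplication operator plus an integral operator with bounded kernel. So $T_N(\varrho,\sigma)f(x)$ is a form of degree $N$ in $\sigma$.
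With $N_0=\lceil\log n\rceil$, and with expectations taken pointwise, define
\[ \cM(\varrho)=\sum_{2\le N<N_0}\bbE_\varrho T_N(\varrho,\mu_n-\varrho),\qquad\bar R_t=R_{\mu,t}+\cM(\rho). \]
Lemma~\ref{lem:moments}, Minkowski's inequality and~\eqref{eq:cauchy} show that
\[ \|\cM(\varrho)f\|_{(t)}\le t\sum_{N\ge2}(C\delta)^N\|f\|_{\Ck{1}}\le Ct\delta^2\|f\|_{\Ck{1}}\qquad\text{for all }\varrho\in\cU. \]
By its definition, $\cM$ is a holomorphic map from $\cU$ to the bounded operators on $\cB$.
Cauchy's estimates show that its $j$th Fr\'echet derivative at $\rho$ obeys the same bound, with a constant depending on $j$.
The definition also commutes with translations:
\[ (\cM(\rho)f)(\cdot+y)=\cM\big(\rho(\cdot+y)\big)\big[f(\cdot+y)\big]. \]
Since $\rho$ and $f$ are smooth, the right side is a smooth $\cB$-valued function of $y$ near $0$.
Hence $\cM(\rho)f$ is smooth, and the chain rule gives $\|\nabla^j\cM(\rho)f\|_{(t)}\le C_jt\delta^2\|f\|_{\Ck{j+1}}$ for all $j$.
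The same argument applied to $\varrho\mapsto\Id-R_\varrho$ gives $\|\nabla^j(f-R_\mu f)\|_{(t)}\le C_jt\|f\|_{\Ck{j+1}}$.
Now~\eqref{eq:smooth} follows from the rescaled Sobolev inequality $\|v\|_\infty\le C\sum_{j=0}^dt^j\|\nabla^jv\|_{(t)}$.

For~\eqref{eq:mean} let $\sigma=\mu_n-\mu$ and $v=T_{N_0}(\rho,\sigma)f$. Iterating the resolvent identity gives
\[ R_{\mu_n}f-\sum_{N<N_0}T_N(\rho,\sigma)f=R_{\mu_n}(\Id+t^2L_\mu)v. \]
The sum has mean $\bar R_tf$, because the term $N=1$ is centred.
By the maximum principle, $|R_{\mu_n}F(x)|$ is at most the maximum of $|F|$ on $\Omega_n\cup\{x\}$.
As $v$ is real, the square of the right side at $x$ is therefore at most
\[ C\eps^{-4}\Big(v(x)^2+\max_iv(x_i)^2+\eps^{-d}\int v^2\dd\mu\Big)\le Cn^5\Big(v(x)^2+\int v^2\dd(2\mu+\sigma)\Big). \]
The last bracket is a sum of forms of degrees $2N_0$ and $2N_0+1$ in $\sigma$.
By Lemma~\ref{lem:moments} and~\eqref{eq:cauchy}, its mean is at most $Cn(C\delta)^{2N_0}\|f\|_\infty^2$.
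For small $\delta$ this is at most $Cn^{-9}\|f\|_\infty^2$, and~\eqref{eq:mean} follows.
\end{proof}

\subsubsection{Fluctuations of the Resolvent}\label{sec:fluct}

Assume $[f]_t=1$, and put $\bar u=\bar R_tf$ and $u_\nu=R_\nu f$ for positive $\nu$. All functions in this subsection are real.
By~\eqref{eq:smooth}, $\|\bar u-f\|_\infty\le Ct$ and $\|\bar u\|_{\Ck{1}}\le C$.
Let $\cL$ consist of the functionals
\[ \ell(v)=\frac{v(x)}{\omega(t)}\qquad\text{and}\qquad\ell(v)=\frac{v(x)-v(x')}{\eps},\qquad x,x'\in\Omega,\ |x-x'|\le\eps, \]
and let $Y(\nu)=\sup_{\ell\in\cL}|\ell(u_\nu-\bar u)|$. We always have $Y(\nu)\le C/\eps$ and
\begin{equation}\label{eq:Y}
\|u_\nu-f\|_\infty\le Ct(1+Y(\nu)),\qquad|u_\nu(x)-u_\nu(x')|\le C\eps(1+Y(\nu))\quad\text{if }|x-x'|\le2\eps.
\end{equation}
To prove~\eqref{eq:fluct} it suffices to show that $Y(\mu_n)\le C\delta$ with high probability. We first measure the effect of adding one point.

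\begin{lemma}\label{lem:onepoint}
Let $\nu$ be regular and $\ell\in\cL$. There is a function $H$, depending on $\nu$ and $\ell$, with $0\le H\le C$ and $\int H^2\dd\mu\le C\eps^d$, such that for every $y\in\Omega$ the measure $\nu'=\nu+\frac1n\dirac_y$ satisfies
\[ |\ell(u_{\nu'}-u_\nu)|\le\frac{H(y)}{n\eps^d}(1+Y(\nu)),\qquad\frac12\le\frac{1+Y(\nu')}{1+Y(\nu)}\le2. \]
\end{lemma}

\begin{proof}
Call $\varphi$ a \emph{dipole at $y$} if it is supported in $B(y,2\eps)$, $|\varphi|\le\eps^{-d-1}$ and $|\int\varphi\dd\nu|\le1/t$.
For such $\varphi$ and any $G$, subtracting the average of $G$ over $U_y$ and using~\eqref{eq:poincare} gives
\begin{equation}\label{eq:dipole}
|\langle\varphi,G\rangle|\le Ct^{-1}\eps^{-d/2}e_G(y),\qquad e_G(y)^2:=\int_{U_y}G^2\dd\nu+t^2\cD_\nu(G;U_y).
\end{equation}
We have $u_{\nu'}-u_\nu=-t^2R_\nu J$, where
\[ J(x)=\frac{2}{n\eps^2}\eta_\eps(x-y)(u_{\nu'}(x)-u_{\nu'}(y)),\qquad\int J\dd\nu=-\frac1nL_{\nu'}u_{\nu'}(y)=\frac{u_{\nu'}(y)-f(y)}{nt^2}. \]
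By~\eqref{eq:Y}, $J$ is $C(1+Y(\nu'))/n$ times a dipole at $y$.

Let $a=(1+t^2\kappa)^{-1}\le C\eps^2/t^2$. Then $R_\nu J(x)=a(x)J(x)+(1-a(x))\langle p_x,R_\nu J\rangle$, so
\[ \ell(R_\nu J)=\ell(aJ)+\langle G,J\rangle,\qquad G=R_\nu p_\ell, \]
where $p_\ell$ is obtained by applying $\ell$ to $x\mapsto(1-a(x))p_x$. We claim that
\[ E:=\langle p_\ell,G\rangle=\|G\|_2^2+t^2\cD_\nu(G)\le Ct^{-2}\eps^{-d}. \]
If $\ell$ is of the first kind, \eqref{eq:spec} gives $E\le C\cN_{1/2}(t)/\omega(t)^2$, as claimed.
If $\ell$ is of the second kind, then $p_\ell$ is a bounded multiple of a dipole at $x$, and~\eqref{eq:dipole} gives $E\le Ct^{-1}\eps^{-d/2}E^{1/2}$.

Since $e_G^2\le E$ and $\int e_G^2\dd\mu\le C\eps^dE$, the function
\[ H(y)=C\big(t\eps^{d/2}e_G(y)+\mathbf{1}_{|x-y|\le2\eps}\big) \]
has the required bounds. By~\eqref{eq:dipole} and the bound on $a$,
\[ |\ell(u_{\nu'}-u_\nu)|\le\frac{H(y)}{2n\eps^d}(1+Y(\nu')). \]
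Taking the supremum over $\ell$ gives $|Y(\nu')-Y(\nu)|\le C(1+Y(\nu'))/(n\eps^d)$. As $n\eps^d$ is large, both assertions follow.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:fluct}]
Write $u=u_{\mu_n}$, $Y=Y(\mu_n)$ and $\cF_k=\sigma(x_1,\dots,x_k)$, and set
\[ \Lambda=1+Y+n^2\mathbf{1}_{\cG^c},\qquad\Lambda_*^2=\max_{0\le k\le n}\bbE[\Lambda^2\mid\cF_k]. \]

\emph{Step 1: reduction to finitely many functionals.}
Subtracting the equations for $u$ at $x$ and at $\hat x$ gives
\begin{multline*}
(1+t^2\kappa(\hat x))(u(x)-u(\hat x))\\=f(x)-f(\hat x)-\frac{2t^2}{\eps^2}\int\big(\eta_\eps(x-y)-\eta_\eps(\hat x-y)\big)(u(x)-u(y))\dd\mu_n(y).
\end{multline*}
On $\cG$, \eqref{eq:net} and~\eqref{eq:Y} imply $|u(x)-u(\hat x)|\le C\eps\delta(1+Y)$. The same bound holds for $\bar u$.
Let $\cL_0\subset\cL$ consist of the functionals that use only grid points and midpoints of pairs of grid points. It has at most $n^C$ elements.
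On $\cG$ we get $Y\le2\max_{\cL_0}|\ell(u-\bar u)|+C\delta(1+Y)$.
Absorbing $C\delta Y$ and using~\eqref{eq:mean}, we find that on $\cG$
\[ Y\le4\max_{\ell\in\cL_0}|\ell(u)-\bbE\ell(u)|+C\delta. \]

\emph{Step 2: concentration.}
Fix $\ell$ and let $\nu_k=\mu_n-\frac1n\dirac_{x_k}$.
If $\nu_k$ is regular, let $\Lambda_k=1+Y(\nu_k)$ and let $H_k$ be given by Lemma~\ref{lem:onepoint}.
Otherwise let $\Lambda_k=n^2$ and $H_k\equiv C\eps^{d/2}$.
In both cases $(\Lambda_k,H_k)$ does not depend on $x_k$, and
\[ |\ell(u-u_{\nu_k})|\le\frac{\Lambda_kH_k(x_k)}{n\eps^d},\qquad\Lambda_k\le2\Lambda. \]
The $k$th increment of the Doob martingale of $\ell(u)$ is
\[ D_k=\bbE[\ell(u-u_{\nu_k})\mid\cF_k]-\bbE[\ell(u-u_{\nu_k})\mid\cF_{k-1}]. \]
With $V_k=\bbE[\Lambda^2\mid\cF_{k-1}]$ it follows that
\[ |D_k|\le\frac{CV_k^{1/2}}{n\eps^d},\qquad\bbE[D_k^2\mid\cF_{k-1}]\le\frac{CV_k}{n^2\eps^d}. \]
Freedman's inequality~\cite{freedman} states that a centred martingale with increments bounded by $M$ and total conditional variance at most $V$ exceeds $r$ in modulus with probability at most $2\exp(-r^2/(2V+2Mr))$.
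We apply it to $\sum_kD_k\mathbf{1}_{V_k\le\lambda^2}$, with $M=C\lambda/(n\eps^d)$ and $V=C\lambda^2/(n\eps^d)$.
By a union bound over $\cL_0$ and Step~1, for each $A$ there is $C_1$, which does not grow with $C_0$, such that
\begin{equation}\label{eq:goodlambda}
\bbP\big(Y>C_1\delta\lambda,\ \Lambda_*\le\lambda\big)\le Cn^{-A}\qquad\text{for each }\lambda\ge1.
\end{equation}

\emph{Step 3: absorption.}
Increase $C_0$ so that $8C_1\delta\le1$.
Let $X=\Lambda^2\mathbf{1}_{\Lambda>2}$ and $X_*=\max_k\bbE[X\mid\cF_k]$, so that $X\le Cn^4$ and $\Lambda_*^2\le4+X_*$.
Fix $v>0$ and put $\lambda_0=\max\{2,\sqrt v\}$.
On $\cG\cap\{X>v\}$ we have $Y>\lambda_0/2\ge4C_1\delta\lambda_0$.
Moreover $\Lambda_*>4\lambda_0$ implies $X_*>15v$.
Thus~\eqref{eq:goodlambda} with $\lambda=4\lambda_0$ gives
\[ \bbP(X>v)\le Cn^{-A}+\bbP(X_*>15v). \]
Integrate against $2v\dd v$ over $[0,Cn^4]$ and use Doob's inequality $\bbE X_*^2\le4\bbE X^2$. The result is $\bbE X^2\le Cn^{8-A}+\frac4{225}\bbE X^2$.
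Hence $\bbP(\Lambda_*>3)\le\bbP(X_*>5)\le Cn^{8-A}$.
Finally, \eqref{eq:goodlambda} with $\lambda=3$ gives $\bbP(Y>3C_1\delta)\le Cn^{8-A}$. Since $A$ is arbitrary, Theorem~\ref{thm:res} is proved.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:noiseless}}\label{sec:noiselessproof}

Take $t=1$, and write $R_n=R_{\mu_n,1}$, $\bar R=\bar R_1$, $R_\infty=(\Id+\Delta_\rho)^{-1}$ and $\vartheta=\eps^2+\delta^2$.
In
\[ L_\mu v(x)=\frac2{\eps^2}\int_{\bbR^d}\eta(|z|)(v(x)-v(x+\eps z))\rho(x+\eps z)\dd z \]
the integral is an even function of $\eps$. Taylor's theorem therefore gives $\|(L_\mu-\Delta_\rho)v\|_{\Ck{m}}\le C\eps^2\|v\|_{\Ck{m+4}}$.
We combine this with $R_\mu-R_\infty=R_\mu(\Delta_\rho-L_\mu)R_\infty$, elliptic regularity and~\eqref{eq:smooth}. For each $m$ there is then an $m'$ such that
\begin{equation}\label{eq:cons}
\|\bar Rv\|_{\Ck{m}}\le C\|v\|_{\Ck{m'}},\qquad\|(\bar R-R_\infty)v\|_{\Ck{m}}\le C\vartheta\|v\|_{\Ck{m'}}.
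\end{equation}

As $\psi_b(0)=0$, we may assume $\int g\dd\mu=0$.
Fix an integer $k>s+1$, and let $f=(\Id+\Delta_\rho)^kg$ and $e=g-\bar R^kf=(R_\infty^k-\bar R^k)f$.
The function $e$ is deterministic, and telescoping with~\eqref{eq:cons} gives $\|e\|_{\Ck{m}}\le C_m\vartheta$ for all $m$.
Theorem~\ref{thm:bias} with some $\beta>2s$ shows that, with high probability,
\[ \|\psi_b(h^2\Delta_n)e\|_{n,\infty}\le C\vartheta(h^{2b}+\omega\delta). \]
Next, $R_n^k-\bar R^k=\sum_{j<k}R_n^{k-1-j}(R_n-\bar R)\bar R^j$ and $R_n$ is a contraction.
By~\eqref{eq:fluct}, $\|g-e-R_n^kf\|_\infty\le C\omega\delta$ with high probability.
Put $F(z)=z^b(1+\tau z^s)^{-1}(1+z)^{-k}$. Using Lemma~\ref{lem:mult} we arrive at
\begin{equation}\label{eq:reduce}
\|\psi_b(h^2\Delta_n)g-\psi_b(h^2\Delta_\rho)g\|_{n,\infty}\le h^{2b}\|F(\Delta_n)f-F(\Delta_\rho)f\|_{n,\infty}+C\omega\delta+Ch^{2b}\vartheta.
\end{equation}

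For $\zeta\in\Gamma$ let $f_\zeta=(\Id+\Delta_\rho)(\Delta_\rho-\zeta)^{-1}f$.
The function $f$ has $\mu$-mean zero, and $(1+\lambda)/|\lambda-\zeta|\le C$ for the non-zero eigenvalues $\lambda$ of $\Delta_\rho$.
So the $f_\zeta$ are bounded in every Sobolev space, and hence in every $\Ck{m}$, uniformly in $\zeta$. On $\Omega_n$ we have
\[ (\Delta_n-\zeta)^{-1}f-(\Delta_\rho-\zeta)^{-1}f=(\Delta_n-\zeta)^{-1}(\Id+\Delta_n)(R_n-R_\infty)f_\zeta. \]
With $Z_\zeta=\|(R_n-R_\infty)f_\zeta\|_\infty$, Cauchy's formula and Lemma~\ref{lem:mult} give, on $\cG$,
\[ \|F(\Delta_n)f-F(\Delta_\rho)f\|_{n,\infty}\le C\int_\Gamma Z_\zeta\,\frac{|\zeta|^{b-1}}{(1+|\zeta|)^{k-1}}\,|\mathrm{d}\zeta|. \]
The weight is integrable, and $Z_\zeta\le C$ always.
By~\eqref{eq:fluct} and~\eqref{eq:cons}, $\bbE(Z_\zeta-C\omega\delta-C\vartheta)_+\le Cn^{-A}$ uniformly in $\zeta$.
By Fubini's theorem and Markov's inequality, the integral is at most $C(\omega\delta+\vartheta)+n^{-1}$ with probability at least $1-Cn^{1-A}$.
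Since $n^{-1}\le\vartheta$, inserting this in~\eqref{eq:reduce} completes the proof.\qed

\section{$\Lp{\infty}$ Bias Estimates}\label{sec:bias}

We now prove Theorem~\ref{thm:bias}, using only Lemma~\ref{lem:mult} and Theorem~\ref{thm:res}.
Let $\|g\|_{\mathcal{C}^\beta}=1$ and fix an integer $k>\max\{s,\beta\}$.
Put $Q_t=\Id-R_{\mu_n,t}$ and $\bar Q_t=\Id-\bar R_t$. On $\Omega_n$ we have $Q_t=q(t^2\Delta_n)$, where $q(z)=z/(1+z)$.
We first show that for each $t\in[\eps,1]$, with high probability,
\begin{equation}\label{eq:jackson}
\|Q_t^kg\|_\infty\le C\big(t^\beta+\omega(t)\delta\big).
\end{equation}

Convolve $g$ at scale $t$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish.
This gives $f_0$ with $\|g-f_0\|_\infty\le Ct^\beta$ and $\|f_0\|_{\Ck{m}}\le C_m(1+t^{\beta-m})$ for all $m$.
By~\eqref{eq:smooth} and induction, the deterministic functions $f_j=\bar Q_t^jf_0$ satisfy
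\[ \|f_j\|_{\Ck{m}}\le C_{j,m}(t^j+t^{\beta-m}). \]
In particular $\|f_k\|_\infty\le Ct^\beta$ and $[f_j]_t\le C(1+t^{\beta-1})$. Now
\begin{equation}\label{eq:telescope}
Q_t^kf_0-\bar Q_t^kf_0=\sum_{j<k}Q_t^{k-1-j}(Q_t-\bar Q_t)f_j,
\end{equation}
and $Q_t$ has norm at most $2$ on $\cB$.
By~\eqref{eq:fluct} the sum is bounded by $C\omega(t)\delta(1+t^{\beta-1})$ with high probability. Since $\omega(t)\le Ct$, this proves~\eqref{eq:jackson}.

We sum over scales as in the classical Marchaud inequality~\cite{DL}.
Let $t_j=2^jh$ for $0\le j\le J$, where $t_J\in(\frac12,1]$. Put $\chi=1-(1-q^k)^k$ and
\[ m_0=\frac{\chi}{q^k},\qquad m_1(z)=z^b\,\frac{\chi(z)-\chi(z/4)}{q(z)^k},\qquad m_2(z)=z^b(1-\chi(z)). \]
These are multipliers, because $\chi(z)=O(|z|^k)$ at $0$ and $1-\chi(z)=O(|z|^{-k})$ at $\infty$.
Multiplying $\psi_b(h^2z)$ by
\[ 1=\chi(t_0^2z)+\sum_{j=1}^J\big(\chi(t_j^2z)-\chi(t_{j-1}^2z)\big)+\big(1-\chi(t_J^2z)\big) \]
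we obtain
\[ \psi_b(h^2z)=(\psi_bm_0q^k)(h^2z)+\psi_0(h^2z)\Big(\sum_{j=1}^J4^{-jb}(m_1q^k)(t_j^2z)+4^{-Jb}m_2(t_J^2z)\Big). \]
Apply Lemma~\ref{lem:mult}, and~\eqref{eq:jackson} at each of the $J+1\le C\log n$ scales. With high probability,
\[ \|\psi_b(h^2\Delta_n)g\|_{n,\infty}\le C\sum_{j=0}^J4^{-jb}(t_j^\beta+\omega\delta)+Ch^{2b}\le C\big(h^{\min\{\beta,2b\}}+\omega\delta\big), \]
where the last step uses $\beta\ne2b$.\qed

\section{$\Lp{\infty}$ Error Estimates}\label{sec:err}

\subsection{The Upper Bound}

We have $\un-g=S\bxi-\psi_s(h^2\Delta_n)g$.
Apply Proposition~\ref{prop:noise} and Theorem~\ref{thm:bias} outside an event of probability $Cn^{-2}$, and use $\bbE\max_i|\xi_i|\le C\sqrt{\log n}$.
Since $S$ is a contraction of $\Lp{2}(\mu_n)$, we always have $\|\un-g\|_{n,\infty}\le C\sqrt n(1+\|\bxi\|_{n,2})$.
By the Cauchy--Schwarz inequality the exceptional event contributes at most $Cn^{-1/2}$.
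For $d\ge3$, $\omega\delta$ is comparable to the third term of~\eqref{eq:err}, which equals $\eps\delta$.
For $d\le2$ we have $\omega\delta\le Cn^{-1/2}\log n$. This is dominated by the first term, because $\cN_s(h)\ge ch^{-d}\ge cn^{\gamma d}$.
This proves~\eqref{eq:err}.

\subsection{The Lower Bound}

Let the noise be standard Gaussian.
Taking $g=0$ gives $\cR\ge\bbE\|S\bxi\|_{n,\infty}$. Jensen's inequality gives $\cR\ge\bbE\|(\Id-S)g\|_{n,\infty}$ for every $g$ in the unit ball of $\mathcal{C}^\beta$.
We may therefore treat the terms of~\eqref{eq:err} separately.

On $\cG$ the eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ of $\Delta_n$ satisfy
\begin{equation}\label{eq:weyl}
\lambda_2\ge c,\qquad\lambda_j\le C\min\{j^{2/d},\eps^{-2}\},\qquad\#\{j:\lambda_j\le r^{-2}\}\le Cr^{-d}\quad(C\eps\le r\le1);
\end{equation}
compare~\cite[Lemma 2]{GBT1}. All three follow from the min--max principle.
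The first uses~\eqref{eq:poincare} with $U=\Omega$, and the third uses it on a partition into boxes with sides of order $cr$.
For the second, if $j\le c\eps^{-d}$ test with $j$ tent functions of width comparable to $j^{-1/d}$ whose supports are more than $\eps$ apart. Otherwise use $\lambda_n\le C\eps^{-2}$.

\paragraph{The noise.}
Let $B^2=\cN_s(h)/n+(\eps/h)^{4s}$ and $M=\lfloor h^{-d}\rfloor$. Since $n\ge4\eps^{-d}$, \eqref{eq:weyl} gives
\[ \sum_{j>M}\psi_0(h^2\lambda_j)^2\ge cn\Big(\frac\eps h\Big)^{4s}+c\sum_{M<j\le4\eps^{-d}}(h^dj)^{-4s/d}\ge cnB^2. \]
The left side is the squared Frobenius distance from the matrix $S$ to the matrices of rank at most $M$.
So for each subspace of $\bbR^n$ of dimension at most $M$, some row of $S$ lies at Euclidean distance at least $cB$ from it.
Choosing rows one at a time, we find $M+1$ rows at mutual distance at least $cB$.
Sudakov's minoration~\cite{LT} bounds the expected maximum of their Euclidean inner products with $\bxi$ below by $cB\sqrt{\log(M+1)}$.
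As $h\le n^{-\gamma}$, we get $\cR\ge cB\sqrt{\log n}$. This accounts for the first two terms of~\eqref{eq:err}.

Let $K$ be a large constant, chosen below. If $h\le K\eps$ then the second term of~\eqref{eq:err} dominates the last two and we are done. So assume $h\ge K\eps$.

\paragraph{The regularisation.}
Let $g_0(x)=c\sin(2\pi x\cdot e_1)$, with $c$ chosen so that $g_0$ lies in the unit ball.
On $\cG$ its empirical variance is bounded below and $\lambda_2\ge c$. Hence
\begin{equation}\label{eq:sat}
\cR\ge\bbE\|(\Id-S)g_0\|_{n,2}\ge c\min\{\tau,1\},
\end{equation}
and this argument is valid for every $\tau>0$.

Next let $r=h/K\ge\eps$. Take $M\asymp r^{-d}$ translates $\varphi_j$ of a rescaled smooth bump, with disjoint supports of radius $2r$, each equal to its maximum $cr^\beta$ on a ball of radius $r$.
For small $c$, every sum $g=\sum_j\pm\varphi_j$ lies in the unit ball.
On $\cG$ we have $\|g\|_{n,2}\ge cr^\beta$ and $\|\varphi_j\|_{n,2}^2\le Cr^{2\beta+d}$.
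Let $\Pi$ be the spectral projection of $\Delta_n$ onto $[0,h^{-2}]$.
The $\varphi_j$ are orthogonal, so by Bessel's inequality and~\eqref{eq:weyl} the average of $\|\Pi g\|_{n,2}^2$ over all signs is
\[ \sum_j\|\Pi\varphi_j\|_{n,2}^2\le Cr^{2\beta+d}\,\mathrm{rank}\,\Pi\le CK^{-d}r^{2\beta}. \]
Also $\|(\Id-S)g\|_{n,2}\ge\frac12(\|g\|_{n,2}-\|\Pi g\|_{n,2})$.
Averaging over the signs and the feature vectors gives $\cR\ge c(h/K)^\beta$ if $K$ is large.
With~\eqref{eq:sat}, this accounts for the last term of~\eqref{eq:err}.

\paragraph{The randomness of the graph.}
It remains to show $\cR\ge c\eps\delta$. Let $t=K\eps\le h$ and fix an integer $k>s$. Constants in this paragraph do not depend on $K$.
The identity
\[ q(t^2z)^k=\big(1+(t/h)^{2s}(t^2z)^{-s}\big)q(t^2z)^k\,\psi_s(h^2z) \]
and Lemma~\ref{lem:mult} give $\|Q_t^kg_0\|_{n,\infty}\le C\|(\Id-S)g_0\|_{n,\infty}$ on $\cG$.
From $z=q+\dots+q^k+zq^k$ we get
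\[ \eps^2\Delta_ng_0=K^{-2}\sum_{j=1}^kQ_t^jg_0+\eps^2\Delta_nQ_t^kg_0. \]
Telescoping as in~\eqref{eq:telescope}, we have $\|Q_t^jg_0-\bar Q_t^jg_0\|_\infty\le C\omega(t)\delta\le CK\eps\delta$ with high probability.
The norm of $\eps^2\Delta_n$ on $\Lp{\infty}(\mu_n)$ is at most $C$ on $\cG$, and at most $Cn$ always.
So the bounded deterministic function $v=K^{-2}\sum_{j=1}^k\bar Q_t^jg_0$ satisfies
\begin{equation}\label{eq:graphupper}
\bbE\|\eps^2\Delta_ng_0-v\|_{n,\infty}\le CK^{-1}\eps\delta+C\cR+Cn^{-2}.
\end{equation}

We claim that the left side is at least $c\eps\delta$ for \emph{every} deterministic $v$.
Condition on the $x_j$ with $j\le n/2$.
With probability at least $\frac12$ every cell contains one of them. We can then select $M\asymp\eps^{-d}$ of these points, $z_1,\dots,z_M$, which are more than $2\eps$ apart and satisfy $|z_a\cdot e_1|\le\frac18$.
The functions
\[ F_a(y)=\tfrac2n\eta_\eps(z_a-y)(g_0(z_a)-g_0(y)) \]
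have disjoint supports and satisfy $|\int F_a\dd\mu|\le C\eps/n$.
Conditionally, $(\eps^2\Delta_ng_0-v)(z_a)$ equals a constant plus $\sum_{j>n/2}F_a(x_j)$.
By symmetrisation with independent signs $\varsigma_j$, the conditional mean of $\|\eps^2\Delta_ng_0-v\|_{n,\infty}$ is at least
\[ \frac12\,\bbE\max_a\Big|\sum_{j>n/2}\varsigma_jF_a(x_j)\Big|-C\eps n^{-1/2}. \]
On the ball $B(z_a+\eps e_1/4,\eps/8)$ we have $|F_a|\ge c\eps/(n\eps^d)$.
With probability at least $\frac12$ each of these balls contains at least $N=\lceil cn\eps^d\rceil\ge\log M$ of the remaining points.
The supports are disjoint, so the contraction principle~\cite{LT} bounds the last expectation below by $c\eps(n\eps^d)^{-1}\bbE\max_a|X_a|$, where the $X_a$ are independent sums of $N$ random signs.
The binomial bound $\bbP(X_a\ge r)\ge ce^{-Cr^2/N}$, valid for $0\le r\le N/2$, gives $\bbE\max_a|X_a|\ge c\sqrt{N\log M}$.
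Since $\log M\ge c\log n$ and $n^{-1/2}=o(\delta)$, the claim follows.

Choosing $K$ large in~\eqref{eq:graphupper}, and noting that $\eps\delta\ge n^{-1}$, we obtain $\cR\ge c\eps\delta$. This completes the proof of Theorem~\ref{thm:err}.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Let $h_*=(\log n/n)^{1/(2\beta+d)}$, so that the target rate is $h_*^\beta$.

Suppose $4s>\max\{d,2\beta,(d-2)\beta\}$. Take $h=h_*$ and $\eps=h^{1+\beta/(2s)}(\log n)^{-1/(4s)}$.
Up to powers of $\log n$ we have $\delta^2=h^{\beta(4s-d)/(2s)}$ and $(\eps\delta)^2=h^{2\beta}h^{(4s-(d-2)\beta)/(2s)}$.
So~\eqref{eq:eps} holds for large $n$, and the third term of~\eqref{eq:err} is $o(h^\beta)$. The other three terms are of order $h^\beta$.

Conversely, suppose $\cR(\eps,\tau)=O(h_*^\beta)$.
By~\eqref{eq:sat}, $h\le n^{-\gamma}$ for some $\gamma>0$ and all large $n$.
If $h<\eps$ then $S\ge c\,\Id$ on $\cG$ and $\cR\ge c$, which is impossible. So the lower bound of Theorem~\ref{thm:err} applies.
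Its first term forces $h\ge ch_*$. The last term then forces $\beta<2s$ and $h\asymp h_*$.
The second term gives $\eps=o(h^{1+\beta/(2s)})$.
In particular $h/\eps\to\infty$, so the requirement $\cN_s(h)\le Ch^{-d}$ from the first term forces $4s>d$.
Finally, if $d\ge3$ the third term gives
\[ h^d\le C\eps^{d-2}=o\big(h^{(d-2)(1+\beta/(2s))}\big), \]
and hence $(d-2)\beta<4s$. For $d\le2$ this inequality is automatic.\qed

\begin{thebibliography}{99}\small

\bibitem{AV} S.~Armstrong and R.~Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149, 2023.

\bibitem{CGL} J.~Calder, N.~Garc\'ia Trillos and M.~Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.}, 54, 2022.

\bibitem{CW} X.~Cheng and N.~Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.

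\bibitem{CT} J.-M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.

\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{DG} M.~Duerinckx and A.~Gloria. Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius--Mossotti formulas. \emph{Arch. Ration. Mech. Anal.}, 220, 2016.

\bibitem{dunlop} M.~M.~Dunlop, D.~Slep\v{c}ev, A.~M.~Stuart and M.~Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. \emph{Appl. Comput. Harmon. Anal.}, 49, 2020.

\bibitem{freedman} D.~A.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 1975.

\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171, 2025.

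\bibitem{GM} N.~Garc\'ia Trillos and R.~Murray. A maximum principle argument for the uniform convergence of graph Laplacian regressors. arXiv:1901.10089, 2019.

\bibitem{GMT} N.~Garc\'ia Trillos, R.~Murray and M.~Thorpe. Rates of convergence for regression with the graph poly-Laplacian. arXiv:2209.02305, 2022.

\bibitem{GGMN} A.~Giunti, C.~Gu, J.-C.~Mourrat and M.~Nitzschner. Smoothness of the diffusion coefficients for particle systems in continuous space. arXiv:2112.06123, 2021.

\bibitem{GO} A.~Gloria and F.~Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Ann. Probab.}, 39, 2011.

\bibitem{GB} F.~G\"obel and G.~Blanchard. Volume doubling condition and a local Poincar\'e inequality on unweighted random geometric graphs. arXiv:1907.03192, 2019.

\bibitem{GBT1} A.~Green, S.~Balakrishnan and R.~J.~Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.

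\bibitem{GBT2} A.~Green, S.~Balakrishnan and R.~J.~Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394, 2021.

\bibitem{haase} M.~Haase. \emph{The Functional Calculus for Sectorial Operators}. Birkh\"auser, 2006.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{nash} J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80, 1958.

\bibitem{ouhabaz} E.-M.~Ouhabaz. Gaussian estimates and holomorphy of semigroups. \emph{Proc. Amer. Math. Soc.}, 123, 1995.

\bibitem{RR} P.~Rosa and J.~Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909, 2024.

\bibitem{SWT} V.~Sadhanala, Y.-X.~Wang and R.~J.~Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400, 2016.

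\bibitem{stone} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.

\bibitem{wahba} G.~Wahba. \emph{Spline Models for Observational Data}. SIAM, 1990.

\bibitem{WBT} A.~Weihs, A.~L.~Bertozzi and M.~Thorpe. Higher-order regularization learning on hypergraphs. arXiv:2510.26533, 2025.

\bibitem{zhu} X.~Zhu, Z.~Ghahramani and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In \emph{Proc. ICML}, 2003.

\end{thebibliography}
\end{document}
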